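# Online Low-Rank Tensor Learning at the Computational Threshold for Arbitrary Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank tensor models are often fitted to streams that are neither independent nor stationary. For an $N\times N\times N$ model of constant rank, exponential-time methods have regret $\tilde O(\sqrt{NT})$ after $T$ rounds. Efficient methods unfold the tensor into a matrix and pay $\tilde O(\sqrt{N^2T})$. In this paper, we give a deterministic polynomial-time algorithm with regret $\tilde O(R\sqrt{N^{3/2}T})$ against every bounded tensor of Tucker rank $R$. The features and the losses may be chosen by an adaptive adversary. No initialization, incoherence or spectral gap is needed. With time $N^{O(K)}$ per round, $N^{3/2}$ improves to $N^{3/2}/\sqrt K$ for every $K\le N$. Under the standard hypothesis on refuting random 3-XOR, these exponents are optimal along the whole trade-off. We apply the result to spatio-temporal regression and to the completion of tensors of any order under any sampling pattern.

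## 1. Introduction

Low-rank tensors describe structure shared across locations, predictors and variables. Yu, Cheng and Liu (2015) asked how to learn such a model from a stream. Their algorithm, ALTO, makes an unconstrained update and then projects onto the current factor subspaces, enlarged by random directions. They identified a dilemma: local methods lack guarantees, while convex surrogates built from unfoldings are suboptimal. Their own analysis concerns one projection near a low-rank target.

The dilemma has persisted. The analysis of online Riemannian gradient descent assumes independent samples and a warm start (Li et al., 2023). For arbitrary streams, the best polynomial-time guarantee we know of applies online matrix prediction (Hazan et al., 2012) to an $N\times N^2$ unfolding. It becomes nontrivial only after about $N^2$ observations. Batch methods need only about $N^{3/2}$ uniformly random entries (Barak & Moitra, 2016), and this is believed optimal for efficient algorithms. The question is whether $N^{3/2}$ remains achievable when each feature can depend on all earlier responses, as it does in autoregressive forecasting.

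We show that it does. Our algorithm, **Pa**rtially **T**ransposed **O**nline learning (PATO), has the same two steps as ALTO. It keeps an unconstrained tensor by an incremental update with forgetting, and then applies a surrogate for the low-rank projection. The surrogate is learned by three matrix games. The main idea is that, after a partial transpose, the regret of the game for two factors is controlled by quantities involving one factor each. Whenever those quantities are large, the two smaller games earn enough to pay for them.

We give two applications. The first is the multivariate regression problem of Yu et al., which includes forecasting and multi-model ensembles. The second is completion of tensors of order $d$, where we obtain the threshold $N^{d/2}$ in place of the $N^{\lceil d/2\rceil}$ given by unfolding. The upper bounds are unconditional. The matching lower bound is a reduction from random XOR refutation.

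## 2. Online Low-Rank Tensor Learning on Arbitrary Streams

### 2.1. Preliminaries

Calligraphic letters denote tensors, bold capitals denote matrices, and bold lowercase letters denote vectors. The norm $\|\cdot\|$ is Euclidean or Frobenius. The notation $\tilde O$ hides logarithmic factors.

**Unfolding** The mode-$i$ unfolding of $\mathcal W$ is $\mathcal W_{(i)}$. The Tucker rank of $\mathcal W$ is at most $R$ if all these matrices have rank at most $R$.

**Contraction** We write $\mathcal W[\mathbf c]=\sum_k c_k\mathcal W_{:,:,k}$ and $\mathcal W(\mathbf a,\mathbf b,\mathbf c)=\mathbf a^\top\mathcal W[\mathbf c]\,\mathbf b$. The tensor $\mathbf H\circ\mathbf c$ has slices $c_k\mathbf H$.

**Symmetric Matrices** We write $\operatorname{sym}\mathbf F=(\mathbf F+\mathbf F^\top)/2$ and $\Psi(\mathbf A)=\ln\operatorname{tr}\exp\mathbf A$. A density matrix is a positive semidefinite matrix of trace one.

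### 2.2. General Framework

Order the modes so that $N_1\le N_2\le N_3$. In round $t=1,\dots,T$, the learner receives features $\mathbf a_t\in\mathbb R^{N_1}$, $\mathbf b_t\in\mathbb R^{N_2}$ and $\mathbf c_t\in\mathbb R^{N_3}$ of norm at most one. It predicts $p_t\in\mathbb R$ and then receives a convex 1-Lipschitz loss $f_t$. Its regret against a tensor $\mathcal W$ is

$$\sum_{t=1}^T\big(f_t(p_t)-f_t(w_t)\big),\qquad w_t=\mathcal W(\mathbf a_t,\mathbf b_t,\mathbf c_t).$$

The predictions need not come from a low-rank tensor.

Fix $R,\kappa\ge1$. Let $\mathbb A_i$ consist of the mode-$i$ features in the stream and the scaled basis vectors $\mathbf e_j/\kappa$. The comparison class $\mathbb W(R,\kappa)$ consists of the tensors with

$$\operatorname{rank}\mathcal W_{(1)}\cdot\operatorname{rank}\mathcal W_{(2)}\le R^2,\qquad |\mathcal W(\mathbf a,\mathbf b,\mathbf c)|\le1\ \text{ on }\mathbb A_1\times\mathbb A_2\times\mathbb A_3 .$$

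It contains every tensor of Tucker rank at most $R$ and norm at most $\kappa$ that is bounded by one on all combinations of observed features. If the features are basis vectors, then $\mathbb W(R,1)$ contains every tensor of Tucker rank at most $R$ with entries in $[-1,1]$. Our bounds depend only logarithmically on $\kappa$, and when quoting rates in $N$ we take $\kappa$ polynomial in $N$.

Set $n_i=\lceil4N_i\log_2(2\kappa)\rceil$. The algorithm has an integer level $K\in[1,n_1]$ and a step size $\theta\in(0,1]$. Its effective dimension is

$$D=\Big(4n_3+18\sqrt{n_1n_2n_3/K}\Big)\ln(n_1n_2). \tag{1}$$

It also uses the constants

$$\omega=\frac14\sqrt{\frac{n_1n_2}{Kn_3}},\qquad \alpha=\frac{\theta^2}{4+72\omega}. \tag{2}$$

### 2.3. The Unconstrained Update

Step 1 recodes the features and updates an unconstrained tensor.

**Recoding** Each mode keeps a matrix $\mathbf B$, initially $\mathbf I/\kappa$. When a feature $\mathbf a$ arrives, there are two cases.

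- If $\mathbf a^\top(\mathbf B\mathbf B^\top)^{-1}\mathbf a\le1$, its code is $\mathbf B^\top(\mathbf B\mathbf B^\top)^{-1}\mathbf a$.
- Otherwise $\mathbf a$ is appended to $\mathbf B$ as a new column, and its code is the basis vector of that column.

In both cases the code has norm at most one, and $\mathbf B$ maps it back to $\mathbf a$. Proposition 1 shows that mode $i$ always has fewer than $n_i$ columns, so we pad its codes with zeros to length $n_i$. From here on, $\mathbf a_t,\mathbf b_t,\mathbf c_t$ denote the codes unless stated otherwise. The numbers $w_t$ keep their meaning.

**Incremental update** Let $g_t\in[-1,1]$ be minus a subgradient of $f_t$ at $p_t$. Starting from $\mathcal G_1=0$, we set

$$\mathbf H_t=\mathcal G_t[\mathbf c_t],\qquad \mathcal G_{t+1}=\mathcal G_t+\big(g_t\mathbf a_t\mathbf b_t^\top-\alpha\mathbf H_t\big)\circ\mathbf c_t. \tag{3}$$

When $\mathbf c_t$ is a basis vector, this discounts one slice by $1-\alpha$ and adds the negative gradient to it.

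### 2.4. Learning the Low-Rank Projection

If the factors $\mathbf U,\mathbf V$ of the first two modes were known, Step 2 would predict a multiple of

$$\mathbf a_t^\top\mathbf U\mathbf U^\top\mathbf H_t\mathbf V\mathbf V^\top\mathbf b_t=\sum_{\mathbf u,\mathbf v}(\mathbf a_t^\top\mathbf u)(\mathbf u^\top\mathbf H_t\mathbf v)(\mathbf v^\top\mathbf b_t),$$

where $\mathbf u,\mathbf v$ range over the columns. Each term is a quadratic form in $\mathbf u\otimes\mathbf v$. We represent this form by the matrix $\mathbf F_t$ with entries $(\mathbf F_t)_{(i,j),(i',j')}=(\mathbf H_t)_{ij'}(\mathbf a_t)_{i'}(\mathbf b_t)_j$, which is a partial transpose of the obvious rank-one matrix. It satisfies

$$\mathbf F_t(\mathbf u\otimes\mathbf v)=(\mathbf a_t^\top\mathbf u)\,\mathbf H_t\mathbf v\otimes\mathbf b_t,\qquad \mathbf F_t^\top(\mathbf u\otimes\mathbf v)=(\mathbf b_t^\top\mathbf v)\,\mathbf a_t\otimes\mathbf H_t^\top\mathbf u. \tag{4}$$

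In each expression $\mathbf H_t$ meets only one unknown factor.

At level $K$ we work on $(\mathbb R^{n_1})^{\otimes K}\otimes(\mathbb R^{n_2})^{\otimes K}$. Let $(\operatorname{sym}\mathbf F_t)^{[i,j]}$ act as $\operatorname{sym}\mathbf F_t$ on the $i$-th copy of $\mathbb R^{n_1}$ and the $j$-th copy of $\mathbb R^{n_2}$, and as the identity elsewhere. The three games, labelled $1$, $2$ and $12$, receive

$$\begin{aligned}\mathbf Z_{1,t}&=\alpha\operatorname{sym}(\mathbf H_t\mathbf b_t\mathbf a_t^\top),\qquad \mathbf Z_{2,t}=\alpha\operatorname{sym}(\mathbf H_t^\top\mathbf a_t\mathbf b_t^\top),\\ \mathbf Z_{12,t}&=\alpha\omega\sum_{i,j=1}^K(\operatorname{sym}\mathbf F_t)^{[i,j]}.\end{aligned} \tag{5}$$

**Algorithm 1** Partially Transposed Online learning (PATO)

*Input:* $R,\kappa,K,\theta$. Start three copies of Algorithm 2. In round $t$:

1. Recode the features and compute $\mathbf H_t$.
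2. Send the matrices (5) to the three games and receive $q_{1,t},q_{2,t},q_{12,t}$.
3. Predict
$$p_t=\frac{4R\omega}{\theta}\Big(\alpha\,\mathbf a_t^\top\mathbf H_t\mathbf b_t+n_1q_{1,t}+n_2q_{2,t}+\frac{8n_3}{K}q_{12,t}\Big).$$
4. Observe $g_t$, pass it to the games, and update $\mathcal G_t$ by (3).

**Algorithm 2** Matrix game

Start with $\mathbf A=0$. In each round:

1. Given a symmetric $\mathbf Z$, return $q=\frac12\big[\Psi(\mathbf A+\mathbf Z-\mathbf Z^2/2)-\Psi(\mathbf A-\mathbf Z-\mathbf Z^2/2)\big]$.
2. Given $g$, set $\mathbf A\leftarrow\mathbf A+g\mathbf Z-\mathbf Z^2/2$.

Charging the usual cubic cost for symmetric eigenvalues, a round takes $O((n_1n_2)^{3K})+\operatorname{poly}(n_3)$ arithmetic operations. For $K=1$ this is polynomial.

### 2.5. Theoretical Analysis of PATO

We state the results here and prove them in Appendix A. The first proposition shows that after recoding every comparator has bounded factors. This is why no incoherence assumption is needed.

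**Proposition 1 (Bounded Factors).** *The recoding matrix of mode $i$ always has fewer than $n_i$ columns. For each $\mathcal W\in\mathbb W(R,\kappa)$ there are matrices $\mathbf U,\mathbf V$ and a tensor $\mathcal S$ such that $w_t=\mathbf a_t^\top\mathbf U\,\mathcal S[\mathbf c_t]\,\mathbf V^\top\mathbf b_t$ for all $t$, and*

$$\|\mathbf U^\top\mathbf a_t\|\le1,\qquad\|\mathbf V^\top\mathbf b_t\|\le1,\qquad\|\mathcal S[\mathbf c_t]\|\le R,$$
$$\|\mathbf U\|^2=n_1,\qquad\|\mathbf V\|^2=n_2,\qquad\|\mathcal S\|^2\le R^2n_3.$$

The second is a known type of bound (see Section 2.7). It measures variance along the comparator and needs no bound on the size of $\mathbf Z_t$.

**Proposition 2 (Matrix Game).** *For symmetric $k\times k$ matrices $\mathbf Z_t$, numbers $g_t\in[-1,1]$ and every density matrix $\boldsymbol\rho$, Algorithm 2 satisfies*

$$\sum_tg_t\operatorname{tr}(\boldsymbol\rho\mathbf Z_t)\le\sum_tg_tq_t+\ln k+\frac12\sum_t\operatorname{tr}(\boldsymbol\rho\mathbf Z_t^2).$$

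Our main result is the following.

**Theorem 1 (Regret Guarantee).** *For every $T$, every feature sequence, all $g_t\in[-1,1]$ and every $\mathcal W\in\mathbb W(R,\kappa)$, PATO satisfies*

$$\sum_{t=1}^Tg_t(w_t-p_t)\le R\Big(\frac D\theta+\theta T\Big). \tag{6}$$

*In particular, for $T\ge D$ and $\theta=\sqrt{D/T}$, its regret on any convex 1-Lipschitz losses is at most $2R\sqrt{DT}$.*

For $T<D$, predicting zero meets the same regret bound. When all sides equal $N$, the regret is

$$\tilde O\big(R\,N^{3/4}K^{-1/4}\sqrt T\big),\qquad 1\le K\le N.$$

The level $K=1$ already passes the limit of a single unfolding. Indeed, the sign tensors $\mathcal W_{ijk}=A_{ij}$ have a mode-3 unfolding of rank one and shatter $N^2$ entries. A learner that competes with all of them has regret $\Omega(N\sqrt T)$ for $T\ge N^2$ (Ben-David et al., 2009). At $K=N$, Theorem 1 reaches the information-theoretic order $\sqrt{NT}$.

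The last proposition shows what a better exponent would imply. A $d$-XOR equation has the form $x_{i_1}\cdots x_{i_d}=\sigma$, with unknown $\mathbf x\in\{\pm1\}^N$ and $\sigma\in\{\pm1\}$.

**Proposition 3 (Computational Lower Bound).** *Let $T=mr$ with $r$ odd. Consider predicting entries of an order-$d$ tensor of side $N$, with labels $\pm1$ and absolute loss. Suppose a possibly randomized learner has expected regret at most $\frac14\sqrt{mT}$ on every fixed stream, against every rank-one sign tensor. Then $T$ runs of the learner give a test for systems of $m$ $d$-XOR equations with the following properties.*

- *It accepts each 90%-satisfiable system with probability $1-O(1/m)$.*
- *It rejects a system with independent uniform right-hand sides with probability $1-O(1/m)$.*

The random XOR hypothesis says that, for uniformly random left-hand sides and fixed $\delta>0$, no such test runs in polynomial time when $m=N^{d/2-\delta}$. Its subexponential form for $d=3$ excludes time $\exp(N^\beta)$ when $m=N^{3/2-\beta/2-\delta}$ and $0<\beta<1$. Hypotheses of this kind go back to Feige (2002) and are supported by sum-of-squares lower bounds (Grigoriev, 2001; Schoenebeck, 2008). Under them, the exponent of $N$ in Theorem 1 is optimal for $K=1$ and for each $K=N^\beta$, at polynomial horizons $T\ge N^{3/2}$.

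### 2.6. Applications

**Forecasting and Multi-model Ensemble**

In the regression model of Yu et al. (2015), a tensor $\mathcal W\in\mathbb R^{P\times Q\times M}$ predicts variable $j$ at location $i$ by $\mathcal W(\mathbf e_i,\mathbf z,\mathbf e_j)$. The vector $\mathbf z$ holds lagged observations in forecasting and simulator outputs in the ensemble task. We scale $\mathbf z$ to the unit ball and treat each response as a round. Responses may be missing in any pattern. With $K=1$,

$$D=\tilde O\big(P+Q+M+\sqrt{PQM}\big).$$

**Corollary 1 (Squared Loss).** *Let $T\ge2$, let the responses satisfy $|y_t|\le1$, and put $L^*=\inf_{\mathcal W\in\mathbb W(R,\kappa)}\sum_t(w_t-y_t)^2$. Each of the following bounds is attained in polynomial time on every stream:*

$$\text{(a)}\ \ \sum_t(p_t-y_t)^2\le L^*+8R\sqrt{DT},\qquad\text{(b)}\ \ \sum_t(p_t-y_t)^2\le288L^*+O(R^2D\log T).$$

In particular, on a noiseless stream with all sides equal to $N$, the total squared error is $\tilde O(R^2N^{3/2})$.

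**Tensor Completion**

**Corollary 2 (All Orders).** *Fix $d\ge3$. The entries of an order-$d$ tensor of side $N$ can be predicted in any order, in polynomial time, with regret*

$$O\Big(B\sqrt{dN^{d/2}\,T\log(2N)}\Big)$$

*against all tensors of rank at most $R$ with entries in $[-1,1]$. Here $B=R^{\lceil d/2\rceil/2}$ for Tucker rank, and $B=R$ for CP or tensor-train rank. Under any distribution of entries and losses, $\tilde O(B^2N^{d/2}/\epsilon^2)$ independent samples suffice for expected excess risk $\epsilon$.*

### 2.7. Discussion

For uniformly sampled entries, the threshold $N^{d/2}$ is attained by sum-of-squares and spectral methods (Barak & Moitra, 2016; Montanari & Sun, 2018). Foster and Risteski (2019) obtain fast agnostic rates for order three from independent samples.

The closest work is on semirandom XOR refutation (Abascal et al., 2021; Guruswami et al., 2022; Hsieh et al., 2023). It reaches the same threshold, and the last two papers reach the same trade-off, for an arbitrary hypergraph that is fixed before its random signs are drawn. Such refutations lead to batch learning guarantees. For odd order, their proofs decompose the whole hypergraph in advance, which an online learner cannot do. Rakhlin and Sridharan (2015) use semidefinite hierarchies online, assuming access to the law of future constraints. In Theorem 1 the hypergraph is unknown and may depend on past labels, and the features may be arbitrary vectors.

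Several ingredients are borrowed.

- The two-step design follows Yu et al. (2015).
- Applying Cauchy–Schwarz in one mode and regrouping the other indices is standard in refutation (Coja-Oghlan et al., 2007; Barak & Moitra, 2016).
- Trading time for samples through larger matrices follows Raghavendra et al. (2017), Wein et al. (2019) and Hastings (2020).
- Proposition 2 uses the potential of Tropp (2011), brought to online matrix prediction by Foster et al. (2018). Variance along the comparator appears in Steinhardt and Liang (2014).
- The recoding is online leverage-score selection, as in Woodruff and Yasuda (2022).
- Proposition 3 combines the refutation reduction of Daniely et al. (2013) with the repeated labels of Ben-David et al. (2009).

The new step is to couple the games through the forgetting update (3), so that the variance of each game is paid for at the level below. This takes the place of the hypergraph decomposition.

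The result has limits. At $K=1$ a round costs $\tilde O(N^6)$ operations, far more than a step of ALTO, and we report no experiments. We do not claim that the dependence on $R$ is optimal. Also, each response is revealed after it is predicted. If all $PM$ responses of a time step had to be predicted together, an adversary could make them identical and so multiply the regret of one scalar regression by $PM$, even at rank one.

## 3. Conclusion

Low-rank tensors can be learned from arbitrary streams in polynomial time, with the dependence on dimension that efficient batch methods achieve for uniformly random samples. Under the random XOR hypothesis, this determines the exponent of $N$ in polynomial-time regret for entry prediction at every order, and the whole trade-off between time and regret at order three. It remains open whether the same regret is possible with time and memory close to the size of the Tucker factors.

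## References

Abascal, J., Guruswami, V., and Kothari, P. K. Strongly refuting all semi-random Boolean CSPs. *SODA*, 2021.

Barak, B. and Moitra, A. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.

Coja-Oghlan, A., Goerdt, A., and Lanka, A. Strong refutation heuristics for random k-SAT. *Combinatorics, Probability and Computing*, 16, 2007.

Daniely, A., Linial, N., and Shalev-Shwartz, S. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.

Feige, U. Relations between average case complexity and approximation complexity. *STOC*, 2002.

Foster, D. J., Rakhlin, A., and Sridharan, K. Online learning: Sufficient statistics and the Burkholder method. *COLT*, 2018.

Foster, D. J. and Risteski, A. Sum-of-squares meets square loss: Fast rates for agnostic tensor completion. *COLT*, 2019.

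Grigoriev, D. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.

Guruswami, V., Kothari, P. K., and Manohar, P. Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. *STOC*, 2022.

Hastings, M. B. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 4, 2020.

Hazan, E., Kale, S., and Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

Hsieh, J.-T., Kothari, P. K., and Mohanty, S. A simple and sharper proof of the hypergraph Moore bound. *SODA*, 2023.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

Li, J., Cai, J.-F., Chen, Y., and Xia, D. Online tensor learning: Computational and statistical trade-offs, adaptivity and optimal regret. arXiv:2306.03372, 2023.

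Lieb, E. H. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Mathematics*, 11, 1973.

Montanari, A. and Sun, N. Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics*, 71, 2018.

Raghavendra, P., Rao, S., and Schramm, T. Strongly refuting random CSPs below the spectral threshold. *STOC*, 2017.

Rakhlin, A. and Sridharan, K. Hierarchies of relaxations for online prediction problems with evolving constraints. *COLT*, 2015.

Schoenebeck, G. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*, 2008.

Steinhardt, J. and Liang, P. Adaptivity and optimism: An improved exponentiated gradient algorithm. *ICML*, 2014.

Tropp, J. A. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

Wein, A. S., El Alaoui, A., and Moore, C. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

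Woodruff, D. P. and Yasuda, T. High-dimensional geometric streaming in polynomial space. *FOCS*, 2022.

Yu, R., Cheng, D., and Liu, Y. Accelerated online low-rank tensor learning for multivariate spatio-temporal streams. *ICML*, 2015.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Consider a mode of dimension $N$. Each appended column at least doubles $\det(\mathbf B\mathbf B^\top)$, and all columns have norm at most one. After $j$ columns have been appended,

$$2^j\kappa^{-2N}\le\det(\mathbf B\mathbf B^\top)\le\big(\operatorname{tr}(\mathbf B\mathbf B^\top)/N\big)^N\le(1+j/N)^N.$$

Since $\log_2(1+x)\le1+x/2$, we get $j\le N(2+4\log_2\kappa)$. So there are at most $N(3+4\log_2\kappa)<\lceil 4N\log_2(2\kappa)\rceil$ columns.

Let $\mathbf B_i$ be the final matrix of mode $i$, padded with zero columns to width $n_i$. Columns are never changed, so $\mathbf B_i$ maps every code to its original feature. Its nonzero columns lie in $\mathbb A_i$, and the last coordinate of every code is zero.

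If $\mathcal W=0$, take $\mathbf U=\sqrt{n_1}\,\mathbf e_{n_1}$, $\mathbf V=\sqrt{n_2}\,\mathbf e_{n_2}$ and $\mathcal S=0$. Otherwise write $\mathcal W[\mathbf c]=\mathbf U_0\mathcal S_0[\mathbf c]\mathbf V_0^\top$, where $\mathbf U_0,\mathbf V_0$ have full column ranks $R_1,R_2$ and $R_1R_2\le R^2$.

We use the theorem of Kiefer and Wolfowitz (1960): a finite set spanning $\mathbb R^k$ carries a probability distribution whose second moment matrix $\boldsymbol\Sigma$ is invertible and satisfies $\mathbf x^\top\boldsymbol\Sigma^{-1}\mathbf x\le k$ on the set. The set $\mathbf U_0^\top\mathbb A_1$ spans $\mathbb R^{R_1}$. Apply the theorem to it, replace $\mathbf U_0$ by $\mathbf U_0(R_1\boldsymbol\Sigma)^{-1/2}$, and adjust $\mathcal S_0$. Then

$$\|\mathbf U_0^\top\mathbf a\|\le1\ \text{ on }\mathbb A_1,\qquad\mathbb E\,\mathbf U_0^\top\mathbf a\mathbf a^\top\mathbf U_0=\mathbf I/R_1.$$

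Do the same for $\mathbf V_0$. With $\mathbf a,\mathbf b$ drawn independently from the two distributions, every $\mathbf c\in\mathbb A_3$ satisfies

$$\|\mathcal S_0[\mathbf c]\|^2=R_1R_2\,\mathbb E\,\mathcal W(\mathbf a,\mathbf b,\mathbf c)^2\le R^2.$$

The rows of $\mathbf B_1^\top\mathbf U_0$ have norm at most one. Let $\mathbf U=[\mathbf B_1^\top\mathbf U_0,\ \tau\mathbf e_{n_1}]$, with $\tau$ chosen so that $\|\mathbf U\|^2=n_1$, and define $\mathbf V$ in the same way. Let the $k$-th slice of $\mathcal S$ be $\mathcal S_0[\mathbf B_3\mathbf e_k]$, bordered by a zero row and column. The added columns of $\mathbf U,\mathbf V$ are orthogonal to all codes, so all the stated properties follow. ∎

### A.2. Proof of Proposition 2

Lieb (1973) proved that, for symmetric $\mathbf M$, the map $\mathbf X\mapsto\operatorname{tr}\exp(\mathbf M+\ln\mathbf X)$ is concave on positive definite matrices. Apply this at $\mathbf X=e^{\pm\mathbf Z}$. Since $\ln\cosh\mathbf Z\preceq\mathbf Z^2/2$ and $\operatorname{tr}\exp$ is monotone,

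$$\tfrac12\sum_\pm\operatorname{tr}\exp(\mathbf A\pm\mathbf Z-\mathbf Z^2/2)\le\operatorname{tr}\exp(\mathbf A-\mathbf Z^2/2+\ln\cosh\mathbf Z)\le\operatorname{tr}\exp\mathbf A.$$

Put $\Psi_\pm=\Psi(\mathbf A\pm\mathbf Z-\mathbf Z^2/2)$. Concavity of the logarithm gives $(\Psi_++\Psi_-)/2\le\Psi(\mathbf A)$. As $\Psi$ is convex, for $|g|\le1$ we have

$$\Psi(\mathbf A+g\mathbf Z-\mathbf Z^2/2)\le\tfrac{1+g}2\Psi_++\tfrac{1-g}2\Psi_-\le\Psi(\mathbf A)+gq.$$

Sum over the rounds, and use $\Psi(0)=\ln k$ and $\operatorname{tr}(\boldsymbol\rho\mathbf A)\le\lambda_{\max}(\mathbf A)\le\Psi(\mathbf A)$. ∎

### A.3. Proof of Theorem 1

Take $\mathbf U,\mathbf V,\mathcal S$ from Proposition 1, and put $\mathbf X=\mathbf U\mathbf U^\top$, $\mathbf Y=\mathbf V\mathbf V^\top$ and $\lambda=\ln(n_1n_2)\ge1$. Since $K\le n_1\le n_2\le n_3$, definitions (1) and (2) give

$$\alpha\le\tfrac14,\qquad\frac{\omega K}{n_1}\le\frac14,\qquad n_1n_2=16\omega^2Kn_3,\qquad D=(4+72\omega)n_3\lambda. \tag{7}$$

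Define four linear maps on matrices, acting on tensors slice by slice:

$$L_0\mathbf H=\mathbf H,\quad L_1\mathbf H=\mathbf U^\top\mathbf H,\quad L_2\mathbf H=\mathbf H\mathbf V,\quad L_{12}\mathbf H=\mathbf U^\top\mathbf H\mathbf V.$$

For $J\in\{0,1,2,12\}$ we have $\|L_J(\mathbf a_t\mathbf b_t^\top)\|\le1$. Set

$$h_{J,t}=\|L_J\mathbf H_t\|^2,\qquad m_{J,t}=\langle L_J\mathbf H_t,L_J(\mathbf a_t\mathbf b_t^\top)\rangle,\qquad E_J=\|L_J\mathcal G_{T+1}\|^2+\alpha\sum_th_{J,t}.$$

We drop the index $t$ within a round. Explicitly,

$$m_0=\mathbf a^\top\mathbf H\mathbf b,\quad m_1=\mathbf a^\top\mathbf X\mathbf H\mathbf b,\quad m_2=\mathbf a^\top\mathbf H\mathbf Y\mathbf b,\quad m_{12}=\mathbf a^\top\mathbf X\mathbf H\mathbf Y\mathbf b.$$

Write $\Gamma_0=\sum_tg_tm_{0,t}$, and $\Gamma_J=\sum_tg_tq_{J,t}$ for the three games.

**Step 1: the energy inequality.** Let $\boldsymbol\Delta=g\mathbf a\mathbf b^\top-\alpha\mathbf H$. By (3) and $\|\mathbf c\|\le1$,

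$$\begin{aligned}\|L_J\mathcal G_{t+1}\|^2-\|L_J\mathcal G_t\|^2&\le2\langle L_J\mathbf H,L_J\boldsymbol\Delta\rangle+\|L_J\boldsymbol\Delta\|^2\\&\le2gm_J-2\alpha h_J+2+2\alpha^2h_J\\&\le2gm_J+2-\alpha h_J.\end{aligned}$$

Summing over $t$ gives

$$E_J\le2T+2\sum_tg_tm_{J,t}. \tag{8}$$

**Step 2: the comparator.** By (3), $\sum_tg_t\,\mathbf a_t\mathbf b_t^\top\circ\mathbf c_t=\mathcal G_{T+1}+\alpha\sum_t\mathbf H_t\circ\mathbf c_t$. Apply $L_{12}$, take the inner product with $\mathcal S$, and use Cauchy–Schwarz:

$$\sum_tg_tw_t=\langle\mathcal S,L_{12}\mathcal G_{T+1}\rangle+\alpha\sum_t\langle\mathcal S[\mathbf c_t],L_{12}\mathbf H_t\rangle\le R\sqrt{(n_3+\alpha T)\,E_{12}}. \tag{9}$$

**Step 3: the one-factor games.** For any vector $\mathbf y$, the bounds $\|\mathbf a\|\le1$ and $\|\mathbf U^\top\mathbf a\|\le1$ give

$$\operatorname{tr}\big(\mathbf X(\operatorname{sym}\mathbf y\mathbf a^\top)^2\big)=\tfrac14\|\mathbf y\mathbf a^\top\mathbf U+\mathbf a\mathbf y^\top\mathbf U\|^2\le\tfrac12\big(\|\mathbf y\|^2+\|\mathbf U^\top\mathbf y\|^2\big). \tag{10}$$

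Take $\mathbf y=\mathbf H\mathbf b$ and $\boldsymbol\rho=\mathbf X/n_1$. Then

$$\operatorname{tr}(\boldsymbol\rho\mathbf Z_1)=\frac{\alpha m_1}{n_1},\qquad \operatorname{tr}(\boldsymbol\rho\mathbf Z_1^2)\le\frac{\alpha^2(h_0+h_1)}{2n_1}.$$

Proposition 2 and $\alpha\sum_th_{J,t}\le E_J$ yield

$$2\sum_tg_tm_{1,t}\le\frac{2n_1}\alpha(\Gamma_1+\ln n_1)+\frac{E_0+E_1}2.$$

With (8), this gives $E_1\le4T+E_0+\frac{4n_1}{\alpha}(\Gamma_1+\ln n_1)$. The same argument applies to $E_2$. Add the two bounds and use $E_0\le2T+2\Gamma_0$:

$$E_1+E_2\le12T+\frac4\alpha\big(\alpha\Gamma_0+n_1\Gamma_1+n_2\Gamma_2+n_3\lambda\big). \tag{11}$$

**Step 4: the two-factor game.** Put $\mathbf C=\operatorname{sym}\mathbf F$ and $\boldsymbol\rho=(\mathbf X/n_1)^{\otimes K}\otimes(\mathbf Y/n_2)^{\otimes K}$. By (4), $\operatorname{tr}((\mathbf X\otimes\mathbf Y)\mathbf C)=m_{12}$, so

$$\operatorname{tr}(\boldsymbol\rho\mathbf Z_{12})=\frac{\alpha\omega K^2}{n_1n_2}m_{12}.$$

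For the second moment, split the terms $\operatorname{tr}(\boldsymbol\rho\,\mathbf C^{[i,j]}\mathbf C^{[i',j']})$ into four types. As before, $\mathbf u,\mathbf v$ range over the columns of $\mathbf U,\mathbf V$.

*Type $i=i'$, $j=j'$.* There are $K^2$ terms. By (4), each equals

$$\frac1{n_1n_2}\sum_{\mathbf u,\mathbf v}\|\mathbf C(\mathbf u\otimes\mathbf v)\|^2\le\frac1{2n_1n_2}\sum_{\mathbf u,\mathbf v}\Big((\mathbf a^\top\mathbf u)^2\|\mathbf H\mathbf v\|^2+(\mathbf b^\top\mathbf v)^2\|\mathbf H^\top\mathbf u\|^2\Big)\le\frac{h_1+h_2}{2n_1n_2}.$$

The absence of $h_{12}$ here is the purpose of the partial transpose.

*Type $i=i'$, $j\ne j'$.* There are $K^2(K-1)$ terms. The copies $j$ and $j'$ can be traced out separately, so each term equals $\operatorname{tr}(\mathbf X\mathbf C_Y^2)/(n_1n_2^2)$, where

$$\mathbf C_Y=\sum_{\mathbf v}(\mathbf I\otimes\mathbf v)^\top\mathbf C\,(\mathbf I\otimes\mathbf v)=\operatorname{sym}(\mathbf H\mathbf Y\mathbf b\,\mathbf a^\top).$$

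By (10) with $\mathbf y=\mathbf H\mathbf V(\mathbf V^\top\mathbf b)$, each term is at most $(h_2+h_{12})/(2n_1n_2^2)$.

*Type $i\ne i'$, $j=j'$.* There are $K^2(K-1)$ terms. The reduced matrix is now $\operatorname{sym}(\mathbf H^\top\mathbf X\mathbf a\,\mathbf b^\top)$, and each term is at most $(h_1+h_{12})/(2n_1^2n_2)$.

*Type $i\ne i'$, $j\ne j'$.* There are $K^2(K-1)^2$ terms, each equal to $m_{12}^2/(n_1n_2)^2\le h_{12}/(n_1n_2)^2$.

Adding these and using $K\le n_1\le n_2$,

$$\operatorname{tr}(\boldsymbol\rho\mathbf Z_{12}^2)\le\frac{\alpha^2\omega^2K^2}{n_1n_2}\Big(h_1+h_2+\frac{2K}{n_1}h_{12}\Big).$$

This game has dimension $(n_1n_2)^K$, so Proposition 2 gives

$$2\sum_tg_tm_{12,t}\le\frac{2n_1n_2}{\alpha\omega K^2}(\Gamma_{12}+K\lambda)+\omega(E_1+E_2)+\frac{2\omega K}{n_1}E_{12}.$$

By (7), the last coefficient is at most $1/2$. Combining with (8) and using (7) again,

$$E_{12}\le4T+2\omega(E_1+E_2)+\frac{64\omega n_3}\alpha\Big(\frac{\Gamma_{12}}K+\lambda\Big). \tag{12}$$

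**Step 5: combining the bounds.** The definition of $p_t$ says that

$$\sum_tg_tp_t=\frac{4R\omega}\theta\Big(\alpha\Gamma_0+n_1\Gamma_1+n_2\Gamma_2+\frac{8n_3}K\Gamma_{12}\Big).$$

Substituting (11) into (12) therefore gives

$$E_{12}\le(4+24\omega)T+\frac{72\omega n_3\lambda}\alpha+\frac{2\theta}{\alpha R}\sum_tg_tp_t.$$

Multiply by $\alpha/\theta$ and use $\alpha(4+72\omega)=\theta^2$:

$$\frac\alpha\theta E_{12}\le\theta T+\frac D\theta+\frac2R\sum_tg_tp_t.$$

We also have $\frac\theta\alpha(n_3+\alpha T)\le\frac D\theta+\theta T$. The arithmetic–geometric mean inequality in (9) now yields

$$\sum_tg_tw_t\le\frac R2\Big(\frac\theta\alpha(n_3+\alpha T)+\frac\alpha\theta E_{12}\Big)\le R\Big(\frac D\theta+\theta T\Big)+\sum_tg_tp_t,$$

which is (6). The regret bound follows because convexity gives $f_t(p_t)-f_t(w_t)\le g_t(w_t-p_t)$. ∎

### A.4. Proof of Proposition 3

Clip the predictions to $[-1,1]$. This does not increase the loss, which becomes $1-y_tp_t$.

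Given a system, build a stream as follows. For each equation, draw $r$ independent uniform signs. Negate all of them if necessary, so that their sum has the sign of the right-hand side. Present the equation's entry $r$ times with these labels. Let $A=\sum_ty_tp_t$, and let $\bar A$ be the mean of $A$ over $T$ independent runs on the same system. Accept if $\bar A\ge0.1\sqrt{mT}$.

Suppose the right-hand sides are independent and uniform. Then the labels within a run are independent and uniform. So $A$ is a sum of $T$ martingale differences bounded by one, and $\mathbb E\bar A^2\le\mathbb EA^2\le T$. The test accepts with probability at most $100/m$.

Now fix a system in which $\mathbf x$ satisfies at least 90% of the equations. A sum $S$ of $r$ uniform signs has

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{r/3}.$$

For the comparator $\mathbf x^{\otimes d}$, therefore,

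$$\mathbb E\sum_ty_tw_t\ge0.8\,m\sqrt{r/3}\ge0.46\sqrt{mT}.$$

The regret assumption gives $\mathbb EA\ge0.21\sqrt{mT}$. Since $|A|\le T$, the variance of $\bar A$ is at most $T$. By Chebyshev's inequality, the test rejects with probability at most $100/m$. ∎

### A.5. Proof of Corollary 1

**(a)** Let $\phi(x)=x^2$ for $|x|\le2$ and $\phi(x)=4|x|-4$ otherwise. Apply Theorem 1 to $f_t(p)=\phi(p-y_t)/4$, predicting zero if $T<D$, and clip the output to $[-1,1]$. The clipped prediction has squared error at most $\phi(p_t-y_t)$, while $\phi(w_t-y_t)=(w_t-y_t)^2$.

**(b)** Let $\epsilon_j=2^{-j}$ for $j=0,\dots,J$, where $J=\lceil\frac12\log_2T\rceil$. Run one copy of PATO for each $j$, with $\theta=\epsilon_j/R$. Say that copy $j$ errs when its prediction $p_{j,t}$ satisfies $|p_{j,t}-y_t|>3\epsilon_j$. In that case it updates with $g_t=\operatorname{sign}(y_t-p_{j,t})$. Otherwise it discards the round.

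Fix $\mathcal W\in\mathbb W(R,\kappa)$ and put $\xi_t=|w_t-y_t|$. Suppose copy $j$ errs $k_j$ times. On each such round,

$$g_t(w_t-p_{j,t})\ge3\epsilon_j-\xi_t\ge2\epsilon_j-\xi_t\mathbf 1\{\xi_t>\epsilon_j\}.$$

By (6), applied to the substream of these rounds, the left-hand sides sum to at most $R^2D/\epsilon_j+\epsilon_jk_j$. Hence

$$\epsilon_j^2k_j\le R^2D+\epsilon_j\sum_t\xi_t\mathbf 1\{\xi_t>\epsilon_j\}.$$

Summing the geometric series in $j$,

$$\sum_j\epsilon_j^2k_j\le(J+1)R^2D+2\sum_t\xi_t^2.$$

To predict, start from $p_{J,t}$. Project successively onto the intervals $[p_{j,t}-3\epsilon_j,\ p_{j,t}+3\epsilon_j]$ for $j=J-1,\dots,0$, and finally onto $[-1,1]$. Projection onto an interval containing $y_t$ cannot increase the error. There are three cases.

- If no copy errs, the error is at most $3\epsilon_J$.
- If the smallest erring index is $j\ge1$, the intervals $j-1,\dots,0$ contain $y_t$. The error is at most $6\epsilon_{j-1}=12\epsilon_j$.
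- If copy $0$ errs, the error is at most $2\le12\epsilon_0$.

The total squared error is thus at most $144\sum_j\epsilon_j^2k_j+9$. Taking the infimum over $\mathcal W$ proves (b). ∎

### A.6. Proof of Corollary 2

Merge the modes into three groups: the first mode, the last $\lceil d/2\rceil-1$ modes, and the remaining $\lfloor d/2\rfloor$ modes. An entry becomes a triple of basis vectors. With $\kappa=K=1$, formula (1) gives $D=O(dN^{d/2}\log(2N))$.

For Tucker rank $R$, the first two merged unfoldings have ranks at most $R$ and $R^{\lceil d/2\rceil-1}$. For CP or tensor-train rank $R$, both have rank at most $R$. In each case the merged tensor lies in $\mathbb W(B,1)$, and Theorem 1 gives the regret bound.

For independent samples, the state before round $t$ defines a predictor on all entries that is independent of sample $t$. Its expected risk therefore equals $\mathbb Ef_t(p_t)$. By convexity, the average of these $T$ predictors has expected excess risk at most $2B\sqrt{D/T}$. ∎
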